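# Variable-Length Intrinsic Randomness of a Known Source with Very Small or Zero Variational Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much mean length is lost in variable-length intrinsic randomness when the variational distance must be very small or zero. The source is known and takes $N$ values, and outputs have at most $\log N$ digits. For every distance $\epsilon\le 1/\ln N$, we show that the worst-case gap between the entropy and the optimal mean length is $\log\ell+O(\log\log\ell)$, where $\ell=\min\{\ln(N/\epsilon),N\}$. The classical construction loses about $\log(1/\epsilon)$. It follows that, for any general source on a finite alphabet, the distance can be doubly exponentially small at every rate below the entropy rate. If the probabilities are rational with common denominator $Q$, exactly uniform digits can be obtained with a gap of at most $(1+o(1))\log\log Q$.

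We also consider $n$ symbols of a memoryless source on $k$ letters, for which Elias's exact generator has the gap $\frac{k-1}{2}\log n+O(1)$. If the probabilities are positive, algebraic and not all equal, the optimal gap at distance zero is only $\frac12\log n+O(\log\log n)$. For almost every source, it is $\frac12\log n+O(1)$ for distances from $1/n$ down to $\exp(-c_1n^k)$, and $\frac{k-1}{2}\log n+O(1)$ below $\exp(-c_2n^k)$. Our results concern existence, and we give no efficient algorithm.

## I. Introduction

In the problem of variable-length intrinsic randomness, a deterministic mapping turns a source block into a string that should be uniform given its length. The problem has been studied under two kinds of requirement:

- (i) the variational distance to the uniform distribution tends to zero [1], [2], or is bounded by a constant [3];
- (ii) the output is exactly uniform [4], [5], [6].

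Under (i), Vembu and Verdú [1] and Han [2] showed that the optimal rate of a general source with vanishing distance is its entropy rate. Yoshizawa, Saito, and Matsushima [3] introduced the average variational distance and asked how the mean length depends on the permitted distance. The classical construction slices the information spectrum and fills the output strings greedily. It gives up about $\log(1/\epsilon)$ digits to reach distance $\epsilon$. A positive loss of rate therefore buys an exponentially small distance, as in fixed-length extraction (see [7] for recent bounds).

Under (ii), Elias's generator [5] enumerates equiprobable sequences. Seroussi and Weinberger [6] showed that it loses $\frac12\log n$ digits per parameter of a memoryless or Markov source. They also showed that this loss is unavoidable for almost every source, even a known one.

This paper treats the range between (i) and (ii), including distance zero, for a known source on a finite set. We obtain the following results.

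- (A) For any source on $N$ points, distance $\epsilon$ costs at most $(1+o(1))\log\log(N/\epsilon)$ digits. For $e^{-N}\le\epsilon\le1/\ln N$ and lengths at most $\log N$, this is optimal in the worst case. For rational probabilities with denominator $Q$, distance zero costs at most $(1+o(1))\log\log Q$ digits.
- (B) For Markov sources with algebraic probabilities, positive transitions and positive varentropy rate, distance zero costs $(\frac12+o(1))\log n$ digits, whatever the number of parameters.
- (C) For almost every memoryless source on $k\ge3$ letters, the coefficient of $\log n$ changes from $\frac12$ to $\frac{k-1}2$ when $\ln(1/\epsilon)$ is of order $n^k$.

These results require many disjoint sets of source values with equal, or nearly equal, probabilities. The use of sunflowers to find equal subset sums goes back to Erdős and Sárközy [8], and [9] contains a recent bound of this kind. We use the spread lemma of [10], [11]. Applying it to each slice of the spectrum separately would pay once for the slice and once for the accuracy. The main new step lets all slices share the cost of accuracy. Result (C) uses a transcendence measure of Mikhailov [13].

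Our setting differs from that of the interval algorithm [14], which produces exact digits by reading an unbounded number of source symbols.

The paper is organized as follows. Secs. II and III review the results on (i) and (ii). Sec. IV formulates the problem and states the main results, and Sec. V proves them. Sec. VI compares them with fixed-length generation and resolvability. Sec. VII treats side information, and Sec. VIII concludes.

## II. Variable-Length Intrinsic Randomness: Review

Let $\mathcal U=\{0,\dots,K-1\}$ with $K\ge2$. Let $\mathcal U^*$ be the set of finite strings over $\mathcal U$, including the null string $\Lambda$. We write $\log$ for the base-$K$ logarithm and $\ln$ for the natural logarithm. The letter $C$ denotes constants that depend only on $K$.

Let $X$ have distribution $P$ on a set of $N\ge3$ points. Put $\iota(x)=\log(1/P(x))$ and $H(X)=\mathbb E[\iota(X)]$. A general source is a sequence $\mathbf X=\{X^n\}$ of random variables on $\mathcal X^n$, where $\mathcal X$ is finite. For $X=X^n$ we take $N=|\mathcal X|^n$. The entropy rate is $H(\mathbf X)=\liminf_n H(X^n)/n$.

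Given a mapping $\varphi$ into $\mathcal U^*$, let $U=\varphi(X)$ and let $L$ be the length of $U$. For each length $m$ of positive probability, let $d_m$ be the variational distance between the law of $U$ given $L=m$ and the uniform law on $\mathcal U^m$.

**Theorem 1 ([1], [2]).** For any general source, the supremum of $\liminf_n\mathbb E[L]/n$ over sequences of mappings with $\sup_m d_m\to0$ is $H(\mathbf X)$.

**Definition 1 ([3]).** The *average variational distance* is
$$\bar d(\varphi)=\mathbb E[d_L]=\frac12\sum_m\sum_{u\in\mathcal U^m}\left|\mathbb P[U=u]-\frac{\mathbb P[L=m]}{K^m}\right|.$$

For strings $u,u'$ of equal length, the triangle inequality gives
$$\bar d(\varphi)\ge\tfrac12\bigl|\mathbb P[U=u]-\mathbb P[U=u']\bigr|.\tag{1}$$

**Remark 1.** A bound on $\bar d$ alone does not bound the mean length. If $0<P(x)\le\epsilon$, we can map $x$ to an arbitrarily long string and all other points to $\Lambda$. The optimal rate of [3] is therefore infinite for every nondegenerate memoryless source. We exclude this by requiring $L\le\log N$, which is automatic when $\bar d=0$.

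## III. Exact Random Number Generation: Review

**Definition 2.** A mapping is *exact* if $\bar d(\varphi)=0$.

**Theorem 2 ([5], [6]).** Consider a memoryless source with positive probabilities on $k$ letters. Among the mappings that are exact for all memoryless sources on these letters, the largest mean length is
$$H(X^n)-\frac{k-1}{2}\log n+O(1).$$
For Lebesgue-almost every source, the same holds when exactness is required only for that source.

For first-order Markov sources, [6] proves the same statement with $k(k-1)$ in place of $k-1$.

## IV. Variable-Length Intrinsic Randomness with Very Small Distance

### A. Problem Formulation

**Definition 3.** The *redundancy at distance* $\epsilon\ge0$ is
$$\rho(X,\epsilon)=H(X)-\max\{\mathbb E[L]:\ \bar d(\varphi)\le\epsilon,\ L\le\log N\}.$$
The mapping may depend on $P$.

Our converse results concern this quantity. Our mappings satisfy a stronger condition.

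**Definition 4.** A mapping is *$\epsilon$-flat* if $\mathbb P[U=u]\le(1+\epsilon)\mathbb P[U=u']$ for all strings $u,u'$ of equal length.

An $\epsilon$-flat mapping has $L\le\log N$ and $\bar d\le\sup_m d_m\le\epsilon$. Our bounds on $\rho$ therefore remain true if $\bar d$ is replaced in Definition 3 by the criterion of [1], [2].

### B. Main Results

For $\ell\ge1$, put
$$\Gamma(\ell)=\log\ell+2\log\ln(\ell+2).$$

**Theorem 3.** Let $X$ be any random variable on $N\ge3$ points.

1. For every $0<\epsilon\le1$, there is an $\epsilon$-flat mapping with
$$\mathbb E[L]\ge H(X)-\Gamma(\ln(N/\epsilon))-C.$$
2. If all probabilities are multiples of $1/Q$ for an integer $Q\ge3$, there is an exact mapping with
$$\mathbb E[L]\ge H(X)-\Gamma(\ln Q)-C.$$

*Proof:* See Sec. V-A.

The next theorem shows that the leading terms cannot be improved.

**Theorem 4.** Let $N\ge3$ and $0\le\epsilon\le1/\ln N$. Put $\ell=\min\{\ln(N/\epsilon),N\}$, with $\ell=N$ when $\epsilon=0$. Then
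$$\log\ell-C\le\sup_X\rho(X,\epsilon)\le\Gamma(\ell)+C,$$
where the supremum is over all distributions on $N$ points. Moreover, for arbitrarily large $Q$, there is a distribution with denominator $Q$ and $\rho(X,0)\ge\log\ln Q-C$.

*Proof:* See Sec. V-B.

For a general source and $E>0$, define
$$S(E|\mathbf X)=\liminf_{n\to\infty}\frac1n\Bigl[H(X^n)-\rho\bigl(X^n,\exp(-K^{nE})\bigr)\Bigr].$$
This is the optimal rate when the distance decays doubly exponentially with exponent $E$.

**Corollary 1.** For $E>0$ and $0<h\le\log|\mathcal X|$,
$$\min_{\mathbf X:\,H(\mathbf X)=h}S(E|\mathbf X)=\max\{h-E,0\}.$$

*Proof:* See Sec. V-B.

We next consider individual sources.

**Theorem 5.** Let $\mathbf X$ be a finite Markov source whose initial and transition probabilities are algebraic numbers. Suppose that all transition probabilities are positive and that $\lim_n\mathrm{Var}[\iota(X^n)]/n>0$. Then, uniformly in $0\le\epsilon\le1/n$,
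$$\tfrac12\log n-O(1)\le\rho(X^n,\epsilon)\le\tfrac12\log n+O(\log\log n).$$

*Proof:* See Sec. V-C.

In particular, for $k\ge3$, the exceptional null set in Theorem 2 contains every source with positive rational probabilities.

**Theorem 6.** Let $k\ge2$. For Lebesgue-almost every memoryless source on $k$ letters, there are $c_1,c_2>0$ such that, uniformly in $\epsilon$,
$$\rho(X^n,\epsilon)=\begin{cases}\dfrac12\log n+O(1),& e^{-c_1n^k}\le\epsilon\le1/n,\\[2mm]\dfrac{k-1}{2}\log n+O(1),&0\le\epsilon\le e^{-c_2n^k}.\end{cases}$$

*Proof:* See Sec. V-D.

The constants in Theorems 5 and 6 depend on the source.

## V. Proofs of Main Results

A *packet of length $m$* is a family of $K^m$ disjoint nonempty sets of source values, called *cells*. Disjoint packets define a mapping. We label the cells of each packet by the strings of $\mathcal U^m$, and we send all remaining points to $\Lambda$. Several packets may have the same length. If the cell probabilities within each packet differ by a factor of at most $1+\epsilon$, the mapping is $\epsilon$-flat. We write $m(x)$ for the length assigned to $x$.

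### A. Proof of Theorem 3

We use the following known result.

**Lemma 1 ([10], [11], [12]).** There is an absolute constant $c_0>0$ with the following property. Let $T$ be a random nonempty subset of a finite set, with $|T|\le r$ and $r\ge2$. Suppose that $\mathbb P[S\subset T]\le q^{|S|}$ for all $S$. Then at least $c_0/(q\ln r)$ of the possible values of $T$ are pairwise disjoint.

Indeed, by [11], a set containing each point independently with probability $C_0q\ln r\le1$ contains a possible value of $T$ with probability at least $1/2$. Here $C_0$ is absolute. As in [12], we apply this to the classes of a random coloring with $\lfloor1/(C_0q\ln r)\rfloor$ colors. If $C_0q\ln r>1$, one set suffices.

The next lemma is the main step. For a function $v$ with values in an abelian group, write $v(S)=\sum_{x\in S}v(x)$.

**Lemma 2.** Let $\ell\ge3$, let $\Omega$ be a set of source values, and let $v$ map $\Omega$ into an abelian group. Suppose that

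- (a) on $\Omega$, we have $\iota(x)\le\ell^2$, and $\lfloor\iota(x)\rfloor$ takes at most $\ell$ values;
- (b) the sums $v(S)$ with $S\subset\Omega$ and $|S|\le\ell^4$ take at most $e^\ell$ values.

Then there are disjoint packets in $\Omega$ such that the cells of each packet have the same $v$-sum and
$$\sum_{x\in\Omega}P(x)\bigl(\iota(x)-m(x)\bigr)\le\Gamma(\ell)+C.\tag{2}$$

*Proof:* We may assume $\ell\ge12K$, since otherwise (a) gives (2) with no packets.

**[Definitions of notation]**

*Level $j$* is the set $\Omega_j=\{x\in\Omega:\lfloor\iota(x)\rfloor=j\}$. Its points have probabilities in $(K^{-j-1},K^{-j}]$. Thus every $A\subset\Omega_j$ satisfies
$$P(A)K^j\le|A|\le K^{j+1}.\tag{3}$$

Let $B(A,b)$ be the random set that contains each point of $A$ independently with probability $b/|A|$. A *sample of level $j$* is either the empty set or a set $B(A,b)$ with
$$A\subset\Omega_j,\qquad P(A)\ge\ell^{-3},\qquad b\in\mathbb N,\qquad b\le\min\{\ell^2,|A|/2\}.$$
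By (3), its inclusion probabilities satisfy
$$q_x\le\min\{1/2,\ \ell^5K^{-j}\}.\tag{4}$$

For a random set $T$, define
$$\Psi(T)=-\ln\max_y\mathbb P[v(T)=y].$$
A union of samples from distinct levels has mean size at most $\ell^3$. Its size is therefore at most $\ell^4$ with probability at least $1/2$. By (b), such a union has $\Psi\le\ell+1$.

Put $g=\lceil10\log\ell\rceil$. We choose independent samples $R_j$ of the levels, in decreasing order of $j$. Write
$$R_j^+=R_{j+g}\cup R_{j+2g}\cup\cdots,$$
and choose the law of $R_j$ to maximize $\Psi(R_j\cup R_j^+)$. There are finitely many candidates. Define
$$h_j=\Psi(R_j\cup R_j^+)-\Psi(R_j^+),\qquad b_j=\lceil h_j\rceil+2.$$
The empty sample is a candidate, so $h_j\ge0$. Along each residue class modulo $g$, the sum of the $h_j$ telescopes and is at most $\ell+1$. Hence
$$b_j\le\ell^2,\qquad\sum_{j:\,\Omega_j\ne\emptyset}b_j\le g(\ell+1)+3\ell\le C\ell\ln\ell.\tag{5}$$
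The laws of the $R_j$ stay fixed from now on.

**[Construction of the packets]**

We process the levels in increasing order of $j$. Each cell made at level $j$ will have at most $\ell^4$ points. At least one of them lies in $\Omega_j$. Those outside $\Omega_j$ lie in levels at least $j+g$ and are called *helpers*.

Let $A$ be the set of currently unused points of $\Omega_j$. If $P(A)<\ell^{-3}$ or $|A|<2b_j$, we pass to the next level. Otherwise we make one packet as follows, and repeat.

Take $B=B(A,b_j)$ independent of $R_j^+$, and put $T=B\cup R_j^+$. Let $y$ be a most probable value of $v(T)$, and let $\mathcal E=\{v(T)=y\}$. The points enter $T$ independently, with probabilities $q_x\le1/2$. For every set $S$,
$$\mathbb P[S\subset T,\ v(T)=y]=\Bigl(\prod_{x\in S}\frac{q_x}{1-q_x}\Bigr)\,\mathbb P[S\cap T=\emptyset,\ v(T)=y-v(S)].$$
By the choice of $y$, the last probability is at most $\mathbb P[\mathcal E]$. Therefore
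$$\mathbb P[S\subset T\mid\mathcal E]\le\prod_{x\in S}2q_x.\tag{6}$$

Given $\mathcal E$, each of the following three events has probability at most $1/6$.

1. *The set $B$ is empty.* Since $B$ was a candidate for $R_j$, we have $\mathbb P[\mathcal E]\ge e^{-\Psi(R_j^+)-h_j}$. Also $\mathbb P[B=\emptyset,\mathcal E]\le e^{-b_j-\Psi(R_j^+)}$. The ratio is at most $e^{-2}$.
2. *The set $T$ has more than $\ell^4$ points.* By (6), its conditional mean size is at most $2\ell^3$. The conditional probability is thus at most $2/\ell$.
3. *The set $T$ meets an earlier cell.* Every earlier cell has probability greater than $K^{-j-1}$, so these cells contain at most $K^{j+1}\ell^4$ points. Only $R_j^+$ can meet them. By (4) and (6), the conditional probability is at most $K^{j+1}\ell^4\cdot2\ell^5K^{-j-g}\le2K/\ell$.

Put $q=b_j/|A|$. By (3), $q\ge K^{-j-1}$, and by (4), the inclusion probabilities of $R_j^+$ are at most $\ell^{-5}K^{-j}\le q$. Condition $T$ on $\mathcal E$ and on the absence of the three events. By (6), the resulting random set contains each nonempty $S$ with probability at most $2(2q)^{|S|}\le(4q)^{|S|}$.

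Lemma 1 now gives at least $c_0|A|/(16b_j\ln\ell)$ disjoint cells. They consist of unused points, have the form described above, and all have $v$-sum $y$. We keep $K^m$ of them, with $m\ge0$ as large as possible. The set $A$ shrinks, so the procedure terminates.

**[Evaluation of the mean length]**

By (3), each point $x\in A$ placed in this packet satisfies
$$\iota(x)-m(x)\le\log\frac{\beta_j}{P(A)},\qquad\beta_j:=C_1b_j\ln\ell,\tag{7}$$
where $C_1\ge2K$ depends only on $K$. If the level ends because $|A|<2b_j$, then (3) shows that (7) also holds for the remaining points, with $m(x)=0$.

List the points of level $j$ that are covered by (7) in the order in which they were treated. For each of them, $P(A)$ is at least the total probability of that point and all later points. Their contribution to (2) is thus at most
$$\int_0^{w_j}\log\frac{\beta_j}{t}\,dt=w_j\log\frac{e\beta_j}{w_j},\qquad w_j=P(\Omega_j).$$
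We sum over the nonempty levels and put $w=\sum_jw_j\le1$. The log-sum inequality and (5) give
$$\sum_jw_j\log\frac{e\beta_j}{w_j}\le w\log\frac{e\sum_j\beta_j}{w}\le\log\Bigl(e\sum_j\beta_j\Bigr)\le\Gamma(\ell)+C.$$

Two kinds of points remain. The helpers of a cell made at level $j$ have total probability at most $\ell^4K^{-j-g}$, which is at most $\ell^{-2}$ times the probability of the cell. The points left because $P(A)<\ell^{-3}$ have total probability at most $\ell^{-2}$. By (a), these two kinds contribute at most $2$. This proves (2). ∎

**[Construction of the mappings of Theorem 3]**

For the first statement, take
$$\Omega=\{x:P(x)\ge N^{-2}\},\qquad Q=2N^2/\epsilon,\qquad v(x)=\lfloor QP(x)\rfloor.$$
The points outside $\Omega$ contribute at most $2N^{-1}\log N\le2$ to $H(X)$. All $v$-sums are integers in $[0,Q]$, so Lemma 2 applies with $\ell=4\ln(N/\epsilon)$. On $\Omega$ we have $v(x)\ge1/\epsilon$, and hence
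$$v(x)\le QP(x)\le(1+\epsilon)v(x).$$
The probabilities of cells with equal $v$-sums therefore differ by a factor of at most $1+\epsilon$.

For the second statement, let $\Omega$ be the support of $P$, and take $v(x)=QP(x)$ and $\ell=4\ln Q$. Cells with equal $v$-sums now have equal probabilities.

Both statements follow from (2), since $\Gamma(4t)\le\Gamma(t)+C$ for $t\ge1$. ∎

### B. Proofs of Theorem 4 and Corollary 1

We prove two converse bounds. The first comes from the width of the information spectrum.

**Lemma 3.** For every $X$ and $\epsilon\ge0$,
$$\rho(X,\epsilon)\ge H(\lfloor\iota(X)\rfloor)-2\epsilon\log N-C.$$

*Proof:* Take a mapping allowed in Definition 3, and put $\Delta=\mathbb E[L]-H(U|L)\ge0$. Given $L$, couple $U$ with a uniform string $U'$ of length $L$ so that $\mathbb P[U\ne U']\le\epsilon$. Fano's inequality gives
$$\Delta\le H(U'|U,L)\le1+\epsilon\log N.$$

Using $\iota$ also for the self-information of other variables, we have
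$$\iota(X)=\iota(L)+\iota(U|L)+\iota(X|U).$$
Since $\mathbb P[\iota(U|L)>L+t]\le K^{-t}$, we have $\mathbb E|\iota(U|L)-L|\le\Delta+2\log e$. The integer
$$Y=\lfloor\iota(X)\rfloor-\lfloor\iota(L)+L\rfloor$$
therefore satisfies $\mathbb E|Y|\le H(X|U)+\Delta+C$. Also $H(Y)\le\mathbb E|Y|+\log3$, because $\sum_{y\in\mathbb Z}K^{-|y|}\le3$. Consequently,
$$\begin{aligned}H(\lfloor\iota(X)\rfloor)&\le H(L)+H(Y)\\&\le H(L)+H(X|U)+\Delta+C\\&=H(X)-\mathbb E[L]+2\Delta+C.\end{aligned}$$
The bound on $\Delta$ completes the proof. ∎

The second bound comes from the absence of short additive relations among the probabilities.

**Lemma 4.** For integers $1\le t\le N$, there is an $X$ on $N$ points with $H(X)\ge\log(N/4)$ and the following property. Every mapping with $\bar d(\varphi)<1/(8^{t+1}N)$ satisfies $L\le\log(4N/t)$ almost surely.

*Proof:* There are at most $2^t\binom{2t}{t}\le8^t$ vectors $z\in\mathbb Z^t$ with $\|z\|_1\le t$. Choose integers $a_1,\dots,a_t$ independently and uniformly in $[2\cdot8^t,4\cdot8^t)$. For each nonzero $z$, the equation $\sum_iz_ia_i=0$ has probability at most $1/(2\cdot8^t)$. We can therefore fix the $a_i$ so that none of these equations holds.

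For each $i$, take $\lfloor N/t\rfloor$ points of weight $a_i$. Normalize by the total weight, which is at most $4\cdot8^tN$. The support has at least $N/2$ points, so every probability is at most $4/N$. This gives the entropy bound.

By (1), a mapping with the stated distance is exact. Fix a length $m$ that occurs, and consider the preimages of its $K^m$ strings within the support. They have equal positive weights.

If one preimage has more than $t/2$ points, then all have more than $t/4$ points, and $K^m\le4N/t$. Otherwise, the choice of the $a_i$ forces all preimages to contain the same number of points for each $i$. This number is positive for some $i$, so $K^m\le N/t$. ∎

*Proof of Theorem 4:* The upper bound follows from Theorem 3 when $\ell=\ln(N/\epsilon)$, and from $H(X)\le\log N$ when $\ell=N$. For the lower bound, we consider two cases.

1) *Case of $\epsilon>N^{-6}$.* Here $\ell\le7\ln N$. Put $W=\max\{1,\lfloor\log N\rfloor\}$. For $0\le i<W$, take $K^i$ points of probability $K^{-i}/W$. This uses at most $N$ points, and $\lfloor\iota(X)\rfloor$ is uniform on $W$ values. Lemma 3 gives
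$$\rho(X,\epsilon)\ge\log W-C\ge\log\ell-C.$$
This distribution has denominator $Q=WK^{W-1}$, so it also proves the last statement of the theorem.

2) *Case of $\epsilon\le N^{-6}$.* Put $t=\min\{N,\lfloor\frac16\ln(1/\epsilon)\rfloor\}$, with $t=N$ if $\epsilon=0$. Then $t\ge1$ and $t\ge\ell/14$. For $\epsilon>0$,
$$8^{t+1}N\le N^3\epsilon^{-(\ln8)/6}<1/\epsilon.$$
Lemma 4 thus applies and gives $\rho(X,\epsilon)\ge\log(t/16)$. ∎

*Proof of Corollary 1:* Theorem 3 gives $S(E|\mathbf X)\ge H(\mathbf X)-E$, and the constant mapping gives $S(E|\mathbf X)\ge0$. For equality, take the source of Case 2 on $\lfloor K^{nh}\rfloor$ points of $\mathcal X^n$, with $\epsilon=\exp(-K^{nE})$ and $n$ large. Its entropy rate is $h$, and $(\log t)/n\to\min\{h,E\}$. Lemma 4 bounds its rate by $h-\min\{h,E\}$. ∎

### C. Proof of Theorem 5

The Berry–Esseen theorem for finite Markov chains [15] says that the distribution function of the standardized $\iota(X^n)$ is within $O(n^{-1/2})$ of the normal one. Each value of $\lfloor\iota(X^n)\rfloor$ therefore has probability $O(n^{-1/2})$. Lemma 3 gives
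$$\rho(X^n,\epsilon)\ge\tfrac12\log n-O(1)\qquad(\epsilon\le1/n).\tag{8}$$
This step does not use algebraicity.

For the direct part, let $\pi_a$ and $p_{ab}$ be the initial and transition probabilities. Put $k=|\mathcal X|$ and $r=\lceil\sqrt n\ln n\rceil$. Let $\Omega$ consist of the sequences of positive probability whose transition counts are all within $r$ of their means. By Azuma's inequality, its complement has probability at most $e^{-c(\ln n)^2}$ for some $c>0$ and large $n$. Since $\iota(X^n)=O(n)$, the complement contributes $o(1)$ to the entropy.

There is a common factor $\mu>0$ such that, on $\Omega$,
$$P(x^n)=\mu\,\pi_{x_1}\prod_{a,b}p_{ab}^{e_{ab}}$$
with integers $0\le e_{ab}\le2r$. In particular, $\lfloor\iota\rfloor$ takes $O(r)$ values on $\Omega$.

Let $F$ be the number field generated by the $\pi_a$ and $p_{ab}$. Choose a positive integer $D$ such that all $D\pi_a$ and $Dp_{ab}$ are algebraic integers. Put $s=1+2rk^2$ and
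$$v(x^n)=D^sP(x^n)/\mu.$$
This is a product of $s$ factors from the fixed finite set $\{D,D\pi_a,Dp_{ab}\}$. Multiplication by each factor is an integer matrix in an integral basis of $F$. The coordinates of $v(x^n)$ in that basis are therefore integers of size at most $e^{O(r)}$.

Sets of at most $\ell^4$ sequences thus have at most $(\ell^4e^{O(r)})^{[F:\mathbb Q]}$ different sums. For large $n$, conditions (a) and (b) hold when $\ell$ is a sufficiently large constant multiple of $r$. Equal $v$-sums mean equal probabilities. Lemma 2 therefore gives an exact mapping with redundancy at most
$$\Gamma(\ell)+O(1)=\tfrac12\log n+O(\log\log n).\qquad\blacksquare$$

### D. Proof of Theorem 6

Let the letter probabilities be $p_1,\dots,p_k$, and put $\theta=(p_1/p_k,\dots,p_{k-1}/p_k)$. For an integer polynomial $f$ in $k-1$ variables, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Let $\mathcal F_t$ consist of zero and all $f$ with $\deg f+\ln\|f\|_1\le t$.

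Mikhailov [13] proved that, for almost every $\theta\in\mathbb R^{k-1}$, there is an $a>0$ such that
$$|f(\theta)|\ge e^{-at^k}\qquad(t\ge1,\ f\in\mathcal F_t,\ f\ne0).\tag{9}$$
His statement uses the largest absolute coefficient in place of $\|f\|_1$, and it implies (9). Almost every source satisfies (9) for all orderings of its letters. We fix such a source and order its letters so that $\beta:=p_1/p_k<1$.

We identify a type with the vector $\tau$ of counts of the first $k-1$ letters. Let $N_\tau$ be the number of sequences of type $\tau$. Each has probability $P_\tau=p_k^n\theta^\tau$.

1) *Case of $\epsilon\le e^{-c_2n^k}$.* For strings $u,u'$ of equal length,
$$\mathbb P[U=u]-\mathbb P[U=u']=p_k^nf(\theta).$$
Here the coefficient of $\theta^\tau$ is the difference between the numbers of sequences of type $\tau$ mapped to $u$ and to $u'$. Thus $f\in\mathcal F_{n(1+\ln k)}$. If $c_2$ is large enough, (1) and (9) force $f=0$. The mappings with $\bar d\le\epsilon$ are therefore precisely those that are exact for all memoryless sources. Theorem 2 gives the claim.

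2) *Case of $e^{-c_1n^k}\le\epsilon\le1/n$.* The converse is (8). For the direct part, we use the following lemma.

**Lemma 5.** If $\theta$ satisfies (9), there is a $c>0$ with the following property. For all large $t$ and all $y\in[0,1]$, some $f\in\mathcal F_t$ satisfies $|f(\theta)-y|\le e^{-ct^k}$.

*Proof:* See Appendix A.

**[Definitions of notation]**

Throughout, $n$ is large. Let $\tau_0=(\lfloor np_1\rfloor,\dots,\lfloor np_{k-1}\rfloor)$ and $e_1=(1,0,\dots,0)$. Call $\tau$ *typical* if $\|\tau-\tau_0\|_1\le n^{2/3}$.

We have $P_{\tau+e_1}=\beta P_\tau$ and $N_{\tau+e_1}/N_\tau=\tau_k/(\tau_1+1)$, where $\tau_k$ is the count of letter $k$. Put $\gamma=\beta^{-1/2}>1$. Fix $\delta>0$ so small that, whenever $\|\tau-\tau_0\|_1\le3\delta n$, each letter $i$ occurs at least $np_i/2$ times and
$$N_{\tau+e_1}\ge\gamma N_\tau.\tag{10}$$
In this region, a unit change of $\tau$ changes $\ln N_\tau$ and $\ln P_\tau$ by $O(1)$.

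Put $D=\lfloor\delta n\rfloor$, $\sigma=\tau_0+De_1$, and $t=\lfloor\eta n\rfloor$. The *deep* types are the types $\sigma+\alpha$ with $\alpha\in\mathbb Z_{\ge0}^{k-1}$ and $\|\alpha\|_1\le t$. Moving from $\tau_0$ to $\sigma$ multiplies $N_\tau$ by at least $\gamma^D$ and multiplies $P_\tau$ by $\beta^D$. For a sufficiently small constant $\eta\in(0,\delta)$, every typical $\tau$ and every deep $\tau'$ therefore satisfy
$$N_{\tau'}\ge e^{3t}N_\tau,\qquad P_{\tau'}\le e^{-3t}P_\tau.\tag{11}$$

Fix an integer $d_0$ with $\beta^{d_0}\le1/2$ and $\beta^{-1}\sum_{d>d_0}\gamma^{-d}\le1/2$. Put $s_i=(1+\beta^{d_0})^{-i}$. *Group $i$* consists of the typical sequences with probability in $(s_{i+1},s_i]$.

**[Construction of the mapping]**

We process the groups in increasing order of $i$. Each sequence of group $i$ that is still unused starts a cell, which we complete with helpers.

Let that sequence have type $\tau$. Since $0\le s_i-P_\tau<\beta^{d_0}P_\tau$, greedy expansion gives integers $0\le z_d<1/\beta$ with
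$$s_i=P_\tau+\sum_{d=d_0+1}^{2D}z_dP_{\tau+de_1}+y,\qquad0\le y<\beta^{2D}P_\tau\le P_\sigma.$$
The last inequality holds because $P_\tau/P_{\tau_0}=e^{o(n)}$. By Lemma 5, there is an $f\in\mathcal F_t$, with coefficients $f_\alpha$, such that $|f(\theta)-y/P_\sigma|\le e^{-ct^k}$. We add to the cell

- $z_d$ unused sequences of type $\tau+de_1$, for each $d_0<d\le2D$;
- $f_\alpha+\lceil e^t\rceil$ unused sequences of each deep type $\sigma+\alpha$.

The latter numbers lie in $[0,3e^t]$.

We check that the helpers are available. Their probabilities are at most $s_i/2\le s_{i+1}$, so sequences of their types have so far been used only as helpers. By (10) and (11), the total demand on a type $\tau'$ during the whole construction is at most
$$\Bigl(\beta^{-1}\sum_{d>d_0}\gamma^{-d}+3e^t(n+1)^ke^{-3t}\Bigr)N_{\tau'}\le N_{\tau'}.$$

Let $M_i$ be the number of cells made from group $i$. As in Elias's generator, we divide them into packets according to the base-$K$ expansion of $M_i$.

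**[Evaluation of the distance]**

Every cell made from group $i$ has probability within $P_\sigma e^{-ct^k}\le s_ie^{-ct^k}$ of the common value
$$s_i+\lceil e^t\rceil\sum_{\|\alpha\|_1\le t}P_{\sigma+\alpha}.$$
The mapping is therefore $e^{-c_1n^k}$-flat for some $c_1>0$. By (11), the helpers of the second kind in a cell have total probability at most $e^{-t}s_i$. In particular, the probability of the cell lies in $[s_i/2,2s_i]$.

**[Evaluation of the mean length]**

Every typical sequence lies in a cell. By Hoeffding's inequality, the uncovered sequences contribute $o(1)$ to the entropy. If $X^n$ is covered, let $I$ be the group from which its cell was made. Then
$$\iota(X^n)-L=\log\frac{s_I}{P(X^n)}+\log\frac1{s_IM_I}+\log\frac{M_I}{K^L}.\tag{12}$$
We bound the three means over the covered sequences.

The first term is nonnegative. Its mean given the cell is
$$O\Bigl(1+\sum_dd\beta^d+ne^{-t}\Bigr)=O(1).$$

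For the third term, fewer than $K^{m+1}$ cells of a group lie in packets of length at most $m$. Given $I$, the term exceeds $u$ with probability at most $4K^{1-u}$. Its mean is $O(1)$.

Since $\mathbb P[I=i]\le2s_iM_i$, the second term has mean at most $H(I)+1$, where $I$ takes one extra value on the uncovered sequences. Now $\log(1/s_I)$ is a constant multiple of $I$, and it differs from $\iota(X^n)$ by the first term of (12). Hence, on the covered sequences, $I$ has mean absolute deviation $O(\sqrt n)$ from a fixed integer. Comparison with a two-sided geometric distribution gives $H(I)\le\frac12\log n+O(1)$.

Thus $H(X^n)-\mathbb E[L]\le\frac12\log n+O(1)$. ∎

## VI. Discussion

Variable length is essential for doubly exponential accuracy. Let $X$ be uniform on $N$ points, where $K$ does not divide $N$. No mapping of fixed positive length is exact, so by (1) its distance is at least $1/(2N)$. In the worst case, fixed-length generation therefore has only an exponentially small distance, however low the rate.

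The work [3] was motivated by the duality with resolvability. Our results give a one-shot form of this duality at distance zero. The distributions that can be generated from $r$ uniform digits are those with denominator $K^r$. By Theorem 3, each of them returns at least $H(X)-\log r-O(\log\log r)$ exactly uniform digits on average. The source in Case 1 of Sec. V-B, with $W$ a power of $K$, shows that the term $\log r$ is necessary.

Some questions remain open. The bounds in Theorem 4 differ by $2\log\ln\ell+O(1)$. One half of this comes from Lemma 1 and the other from the spacing $g$. Theorem 6 does not describe the window between $e^{-c_2n^k}$ and $e^{-c_1n^k}$. Our mappings also depend on the precise source probabilities, and we do not know how to compute them efficiently.

## VII. Exact Generation with Side Information

Lemma 2 allows vector-valued weights. This gives perfect secrecy without a seed when the joint distribution is known and rational.

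**Theorem 7.** Let all joint probabilities of $(X,Z)$ be multiples of $1/Q$, where $Q\ge3$, and let $Z$ take at most $D$ values. There is a mapping $\varphi$ such that $U=\varphi(X)$ is uniform on $\mathcal U^L$ given $(L,Z)$, and
$$\mathbb E[L]\ge H(X)-\Gamma(D\ln Q)-C.$$

*Proof:* On the support of $X$, put $v(x)=(Q\,\mathbb P[X=x,Z=z])_z\in\mathbb Z^D$. There are at most $(Q+1)^D$ subset sums, so Lemma 2 applies with $\ell=4D\ln Q$. For the resulting mapping, $\mathbb P[U=u,Z=z]$ depends on $u$ only through its length. ∎

The term $\log D$ contained in this bound is necessary in general. Indeed, $\mathbb E[L]\le H(X|Z)$, and $H(X|Z)=H(X)-\log D$ when $Z$ is a function of $X$ that is uniform on $D$ values.

## VIII. Conclusion

We have determined the leading term of the worst-case redundancy of variable-length intrinsic randomness for known sources on $N$ points, with lengths at most $\log N$ and any distance up to $1/\ln N$. It grows only doubly logarithmically in $1/\epsilon$. For Markov sources with algebraic probabilities, positive transitions and positive varentropy rate, exact uniformity costs $(\frac12+o(1))\log n$ digits. For almost every memoryless source on $k\ge3$ letters, Elias's larger redundancy becomes necessary only at distances of the form $\exp(-\Theta(n^k))$.

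## Appendix A: Proof of Lemma 5

We first find polynomials with small values. A polynomial of degree at most $s/3$ in $k-1$ variables has $M=\Theta(s^{k-1})$ coefficients. Choose each from $\{0,\dots,\lfloor e^{s/3}\rfloor\}$. This gives at least $e^{sM/3}$ polynomials, whose values at $\theta$ lie in an interval of length $e^{O(s)}$. For large $s$, their differences belong to $\mathcal F_s$. By the pigeonhole principle and (9), there are $a'\in(0,a)$ and $s_0\ge1$ such that, for every real $s\ge s_0$, some $f_s\in\mathcal F_s$ satisfies
$$e^{-as^k}\le|f_s(\theta)|\le e^{-a's^k}.\tag{13}$$

Next, we produce a value at every scale. Put $u_0=as_0^k$, and fix an integer $j\ge0$. Start with $g=1$ and $u=j$. While $u\ge u_0$, take $s=(u/a)^{1/k}$, multiply $g$ by $f_s$, and replace $u$ by $u+\ln|f_s(\theta)|$.

This preserves the identity $|g(\theta)|=e^{u-j}$. By (13), the new value of $u$ lies in $[0,(1-a'/a)u]$. The values of $s$ thus decrease geometrically, and their sum is at most $a''j^{1/k}$ for a constant $a''$. Since $\mathcal F_s\mathcal F_{s'}\subset\mathcal F_{s+s'}$, the final polynomial $g_j$ satisfies
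$$g_j\in\mathcal F_{a''j^{1/k}},\qquad e^{-j}\le|g_j(\theta)|\le e^{u_0-j}.\tag{14}$$

Finally, we expand $y$. For $j=0,\dots,J$, divide the current remainder by $g_j(\theta)$, round toward zero to an integer $z_j$, and subtract $z_jg_j(\theta)$. The new remainder has absolute value at most $|g_j(\theta)|$. By (14), all $|z_j|$ are at most $e^{u_0+1}$.

The polynomial $f=\sum_{j\le J}z_jg_j$ satisfies $|f(\theta)-y|\le e^{u_0-J}$. It belongs to $\mathcal F_{t'}$ with
$$t'=2a''J^{1/k}+\ln(J+1)+u_0+1.$$
For $J=\lfloor(t/(3a''))^k\rfloor$ and large $t$, we have $t'\le t$. This proves the lemma. ∎
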